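# The Effective Sample Size of Regret-Based Dynamic Pricing with Linear Demand and Independent Shocks

Claude

*Autonomous unpublished manuscript*

**Abstract.** A firm selling a fixed inventory over $T$ periods can hedge against uncertain demand by minimizing its worst regret over $N$ sampled demand paths, as proposed by Cohen, Lobel and Perakis (2018). We determine how much this method can gain from data when the season is long. We assume linear demand with bounded parameters, and independent, bounded, mean-zero shocks with densities bounded above and below. Prices are affine in the cumulative shock, with slopes small enough to make negative prices very unlikely.

Let $L=\ln(NT)$. Under both absolute and relative regret, whether or not capacity binds, only $O(\sqrt{TL})$ scenarios are active on average. The expected violation probability is $O(\sqrt{TL}/N)$, whereas general scenario theory gives order $T/N$. The same sparsity forces a loss in expected revenue of order at least $\sqrt{T/L}$, with high constant probability, for sample sizes up to $\exp(cT^{1/3})$. Sample average approximation loses only $O(T/N)$. An open-loop example shows that both orders are best possible, and we compute its loss with the exact leading constant.

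*Key words:* dynamic pricing; minimax regret; scenario approach; lower bounds

## 1. Introduction

Retailers often commit to a pricing policy before they understand demand. Cohen et al. (2018), henceforth CLP, offer a convenient tool for this situation. The firm collects or simulates $N$ demand paths and chooses the affine policy with the smallest worst-case regret on them.

CLP prove that the sampled solution converges to the robust one. They also show that a sample size linear in the horizon $T$ makes its guarantee unlikely to be violated. In their two-period experiments, the regret-based policies earn nearly as much on average as sample average approximation (SAA), and sometimes more.

A season with weekly or daily price changes has many more than two periods. We ask two questions about this regime. Is the linear sample size necessary? How fast does revenue improve as the firm adds data? Both answers depend on the number of scenarios that receive weight in CLP's dual problem.

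### 1.1. Contributions

Our results cover the MinMax Regret and MaxMin Ratio objectives under Assumption 1: linear demand, independent bounded shocks with regular densities, and limited policy slopes. Write $L=\ln(NT)$.

1. **A revenue lower bound for every such instance.** If $L\le cT^{1/3}$, then with high constant probability the sampled policy falls short of the best policy in its own class by $\Omega(\sqrt{T/L})$ in expected revenue (Theorem 1). Polynomially many samples therefore leave a loss of order at least $\sqrt{T/\ln T}$, whereas $N=T$ samples bring the loss of SAA down to $O(1)$.

2. **A sample size sublinear in the horizon.** The expected violation probability is $O(\sqrt{TL}/N)$ (Theorem 3). For fixed risk parameters, $O(\sqrt{T\ln T})$ scenarios suffice. This is fewer than the number of decision variables.

3. **A matching example.** In an open-loop MinMax Regret instance, both orders are attained when $N\ge T$ and $\ln N=o(T^{1/3})$. To first order, the policy built from $N$ scenarios loses as much as SAA does with $\sqrt{\tfrac52T\ln(N/\sqrt T)}$ scenarios (Theorem 2).

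### 1.2. Literature Review

For a convex scenario program with $n_x$ variables, the expected violation probability is at most $n_x/(N+1)$ (Calafiore and Campi 2005). The sharp tail bound is due to Campi and Garatti (2008). CLP adapt the bound of Calafiore and Campi (2006) to sampling from an artificial distribution.

Structural refinements, such as Zhang et al. (2015), bound the largest possible number of support constraints. This cannot give a sublinear bound here, because that number is $T+1$ already in our example. Campi and Garatti (2018) use the observed number of support constraints, which is known only after solving. Lauer (2024) obtains bounds without explicit dimension dependence when the constraints hold with a margin. Theorem 3 is an a priori bound for the unmodified program and needs no margin.

Sampled optimal *values* are known to converge slowly in high dimension (Mohajerin Esfahani et al. 2015, Assif et al. 2020). This does not imply that the sampled *decision* is poor, which is the subject of Theorem 1. Our example is a smallest enclosing ball problem. Henze (2026) gives limit laws for such balls for spherically symmetric samples in a fixed dimension $d$. In his light-tailed regimes, $d+1$ points are eventually active. In our regime the active points are a vanishing fraction of the dimension.

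We borrow two main ideas. Lemma 1 adapts the leave-one-out stability argument of Koren and Levy (2015) and Gonen and Shalev-Shwartz (2016) from sample averages to sample maxima, using the dual weights. The union bound in Lemma 3 is in the spirit of sample compression (Floyd and Warmuth 1995), although we use it to prove a lower bound.

**1.2.1. Structure of the Paper.** Section 2 describes the model. Section 3 studies revenue. Section 4 gives the probabilistic guarantee and describes the dual problem, and Section 5 concludes. The proofs are in the Appendices.

## 2. Model

We begin with an instance that isolates the effect of sampling.

**Example 1.** Demand in period $t$ is $3-p_t/4+\delta_t$, with independent shocks $\delta_t$ uniform on $[-1,1]$. Prices $p_t\in[4,8]$ are fixed in advance. There is no overbooking fee or salvage value.

With $\xi_t=p_t/2-3$, the regret on the path $\delta$ is $\|\xi-\delta\|^2$. The choice $\xi=0$ both minimizes the worst-case regret and maximizes the expected revenue, so robustness itself costs nothing. Any other $\xi$ loses $\|\xi\|^2$ in expectation. SAA chooses the mean of the sample. The sampled MinMax Regret model chooses the center of the smallest ball containing the sample.

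### 2.1. Model Definition

In general, demand is $d_t=a_t-b_tp_t+\delta_t$, with $\delta\in U=[-1,1]^T$. The firm has capacity $C$, overbooking fee $o$ and salvage value $v\le o$. It uses the policies of CLP's Equation (6):

$$p_t(s,\delta)=s_{1,t}+s_{2,t}Z_t,\qquad Z_t=\delta_1+\dots+\delta_{t-1},\qquad s\in S.$$

Revenue, including the terminal value of inventory, is

$$\Pi(s,\delta)=\sum_tp_td_t+\min_{\mu\in[v,o]}\mu\Big(C-\sum_td_t\Big).\tag{1}$$

Let $\Pi^*(\delta)$ be the best revenue attainable with nonnegative prices when $\delta$ is known.

**Assumption 1.** There is a constant $K\ge2$ such that the following hold, with $L=\ln(NT)$.

(i) $1\le a_t\le K$, $\;1/K\le b_t\le K$, $\;0\le v\le o\le K$ and $0\le C\le KT$.

(ii) Under the sampling distribution $\mathcal P$, the shocks are independent, have mean zero, and have densities $f_t$ with $1/K\le f_t\le K$ on $[-1,1]$.

(iii) $S=\prod_t\big([\underline p_t,\overline p_t]\times[-\gamma_t,\gamma_t]\big)$, where $\gamma_1=0$ and

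$$0\le 4\gamma_t\sqrt{tL}\le\underline p_t\le\frac{a_t-1+b_tv}{2b_t},\qquad \frac{a_t+1+b_to}{2b_t}\le\overline p_t\le K.$$

(iv) If the objective is MaxMin Ratio, some policy in $S$ earns at least $T/K$ on every $\delta\in U$.

Part (iii) lets the intercepts range over all possible hindsight prices. It limits the standard deviation of each price to $O(1/\sqrt L)$, which makes negative prices very unlikely. Taking $\gamma_t=0$ gives open-loop pricing.

Throughout, $N\ge3$ and $T$ exceeds a threshold depending only on $K$. The symbols $\lesssim$ and $\gtrsim$ hide positive constants depending only on $K$.

### 2.2. Sampling-Based Optimization

Set $\omega(\delta)=1$ for MinMax Regret and $\omega(\delta)=\Pi^*(\delta)/T$ for MaxMin Ratio, and define

$$\ell(s,\delta)=\frac{\Pi^*(\delta)-\Pi(s,\delta)}{\omega(\delta)}.$$

Given independent scenarios $\delta^1,\dots,\delta^N$ from $\mathcal P$, both of CLP's regret-based models can be written as

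$$\min_{s\in S,\;r}\ r\qquad\text{s.t.}\quad \ell(s,\delta^i)\le r,\quad p(s,\delta^i)\ge0,\qquad i=1,\dots,N.\tag{2}$$

Let $(s^N,r^N)$ be an optimal solution. Scenario $i$ is *active* if $\ell(s^N,\delta^i)=r^N$, and $M$ denotes the number of active scenarios.

## 3. Model Performance

Let $J(s)=\mathbb E_{\mathcal P}\Pi(s,\delta)$ and

$$\mathrm{Loss}(s)=\max_{s'\in S}J(s')-J(s).$$

The benchmark belongs to $S$, so the loss includes no cost of restricting attention to affine policies.

### 3.1. A Lower Bound on Lost Revenue

**Theorem 1.** *Under Assumption 1, there is $c_1>0$, depending only on $K$, with the following property. For either regret-based objective and every $\beta\in(0,1)$, if $L\le c_1(\beta^2T)^{1/3}$, then with probability at least $1-\beta-1/T$,*

$$\mathrm{Loss}(s^N)\ \ge\ c_1\max\left\{\frac TN,\ \beta\sqrt{\frac TL}\right\}.$$

To judge the size of this loss, consider the static prices that are optimal for $\delta=0$ and use no scenarios. By (1), they earn at least $\Pi^*(0)-K\sqrt T$ in expectation. Fixing $\mu$ in (1) at its optimal value for $\delta=0$ shows that no nonanticipating policy earns more than $\Pi^*(0)$ in expectation. This is the familiar fluid comparison of Gallego and van Ryzin (1994). Up to a factor $O(\sqrt L)$, the sampled policy therefore loses at least as much as this static one.

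### 3.2. Comparing with SAA

Let $s^{\mathrm{SAA}}$ maximize $\sum_i\Pi(s,\delta^i)$ over $S$. The next bound follows from the argument of Gonen and Shalev-Shwartz (2016), and we include it for comparison.

**Proposition 1.** *Under Assumption 1, $\mathbb E\,\mathrm{Loss}(s^{\mathrm{SAA}})\lesssim T/N$.*

Fix $0<\alpha\le1/6$, and suppose the firm wants a loss of at most $T^{1/2-\alpha}$ with probability one half. For SAA, $O(T^{1/2+\alpha})$ scenarios suffice. By Theorem 1, both regret-based models need $\exp(\Omega(T^{2\alpha}))$.

### 3.3. An Exactly Solvable Instance

For a distribution $\mathcal Q$, let $V_{\mathcal Q}$ be the $\mathcal Q$-probability that a new path violates a constraint of (2) at $(s^N,r^N)$. Following CLP, $\mathrm{CVaR}_\alpha$ is the mean of a random variable below its $\alpha$-quantile if $\alpha\le1/2$, and above that quantile otherwise.

**Theorem 2.** *Consider Example 1 with the MinMax Regret objective. Let $T\to\infty$ with $N\ge T$ and $\ln N=o(T^{1/3})$, and put*

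$$m_*=\sqrt{\tfrac52\,T\ln(N/\sqrt T)}.$$

*(i) The ratio of $\mathrm{Loss}(s^N)$ to $T/(3m_*)$ tends to one in probability, whereas $\mathbb E\,\mathrm{Loss}(s^{\mathrm{SAA}})=T/(3N)$.*

*(ii) $\mathbb E V_{\mathcal P}\ge(1-o(1))\,m_*/N$.*

*(iii) For each fixed $\alpha\in(0,1)$, the out-of-sample $\mathrm{CVaR}_\alpha$ of $\Pi(s^{\mathrm{SAA}},\delta)-\Pi(s^N,\delta)$, divided by $T/(3m_*)$, tends to one in probability.*

Here $m_*$ has order $\sqrt{TL}$, so part (i) matches Theorem 1. Since the robust solution is $\xi=0$, part (i) also gives the squared distance from the sampled solution to its limit. In this range of $N$, the convergence proved by CLP is logarithmically slow.

Part (iii) uses CLP's pairwise measure of robustness. In this instance, even the worst 5% of the revenue differences favor SAA on average.

## 4. Theoretical Guarantees

### 4.1. Probabilistic Guarantees of the Sampled Solution

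**Theorem 3.** *Under Assumption 1, there is $c_2\ge1$, depending only on $K$, such that for either regret-based objective and every $N\ge3$,*

$$\mathbb EM\le c_2\sqrt{TL}\qquad\text{and}\qquad \mathbb EV_{\mathcal P}\le c_2\frac{\sqrt{TL}}N.$$

By Theorem 2(ii), the order cannot be improved. Markov's inequality now gives a guarantee for CLP's Random Scenario Sampling.

**Corollary 1.** *Suppose also that the true distribution satisfies $\mathcal Q\le k\mathcal P$. If*

$$N\ge \frac{c_2k\sqrt{T\ln(NT)}}{\epsilon\beta},$$

*then $V_{\mathcal Q}\le\epsilon$ with probability at least $1-\beta$.*

The shocks need not be independent under $\mathcal Q$. For fixed $k,\epsilon,\beta$, the corollary replaces a sample size of order $T$ by one of order $\sqrt{T\ln T}$. The classical bounds depend only logarithmically on $1/\beta$ and remain preferable when $\beta$ is very small.

The proof rests on two opposing estimates. The expected amount by which a new path exceeds the level $r^N$ is $O(T/N)$. Yet when violations occur, their average size is at least of order $\sqrt{T/L}$, because regret is strongly convex in each shock separately. Violations must therefore be rare.

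### 4.2. Dual Sampled Problem

Call (2) without its price constraints the *relaxed problem*. Appendix A shows that the two problems coincide except on an event of negligible probability. Define

$$y_t(\mu,\delta)=\frac{a_t+\delta_t+b_t\mu}{2b_t},$$

the hindsight price when a unit of inventory is worth $\mu$.

**Proposition 2.** *Under Assumption 1, the relaxed problem with $n\ge2$ scenarios almost surely has a unique solution $(\hat s,\hat r)$. It has a dual optimal probability vector $\lambda$, supported on the active scenarios, with at least two positive entries. With $\rho_i=\lambda_i/\omega(\delta^i)$, there are $\mu_i\in[v,o]$ such that:*

*(i) For each $t$, the pair $(\hat s_{1,t},\hat s_{2,t})$ minimizes, over its rectangle,*

$$\sum_i\rho_i\big(y_t(\mu_i,\delta^i)-s_{1,t}-s_{2,t}Z_t^i\big)^2.$$

*(ii) For every $s\in S$,*

$$\sum_i\lambda_i\ell(s,\delta^i)\ge\hat r+\sum_{i,t}\rho_ib_t\big(p_t(s,\delta^i)-p_t(\hat s,\delta^i)\big)^2.$$

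The sampled policy thus consists of $T$ weighted regressions, all fitted to the same few scenarios with the same weights. Theorem 1 follows by showing that no choice of $m$ scenarios and weights can make all these regressions accurate when $mL$ is small relative to $T$. Their total squared error is at least of order $T/m$.

## 5. Conclusion

Under Assumption 1, regret-based sampled pricing relies on $O(\sqrt{TL})$ scenarios on average. Its guarantee therefore becomes reliable with fewer samples than general scenario theory requires. For the same reason, its expected revenue stays well below that of SAA over a very wide range of larger sample sizes.

Our results concern long horizons and do not contradict CLP's two-period experiments. They leave open the MaxMin objective, nonlinear demand, dependent sampling distributions, unrestricted slopes, and the revenue loss beyond $N=\exp(cT^{1/3})$.

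## Appendix A: Preliminaries and Proof of Proposition 2

Completing the square in (1) gives

$$\Pi=\min_{\mu\in[v,o]}\Big\{H(\mu,\delta)-\sum_tb_t\big(p_t-y_t(\mu,\delta)\big)^2\Big\},\qquad H(\mu,\delta)=\mu C+\sum_t\frac{(a_t+\delta_t-b_t\mu)^2}{4b_t}.\tag{3}$$

The expression in braces is affine in $\mu$. The minimizer $\mu^*(\delta)$ of $H(\cdot,\delta)$ on $[v,o]$ is the projection onto that interval of

$$\frac{\sum_t(a_t+\delta_t)-2C}{\sum_tb_t}.$$

At the nonnegative prices $p=y(\mu^*,\delta)$, the expression in braces has slope $\partial_\mu H(\mu^*,\delta)$, so $\mu^*$ minimizes it too. Hence $\Pi^*(\delta)=H(\mu^*,\delta)$. It follows that $\ell\ge0$, with equality only at these prices. By Assumption 1, $1\lesssim\omega\lesssim1$.

**Bounded prices.** Let $U_0=\{\delta\in U:|Z_t|\le4\sqrt{tL}\text{ for all }t\}$. Hoeffding's inequality gives

$$\mathcal P(U\setminus U_0)\le2T(NT)^{-8}.\tag{4}$$

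On $U_0$, every policy in $S$ charges prices in $[0,2K]$. There we have $\ell\lesssim T$, and both $\ell$ and $\Pi$ are $O(1)$-Lipschitz in each price. On all of $U$, prices are $O(\sqrt T)$, so $\ell$ and $|\Pi|$ are $O(T^2)$.

In particular, (2) and the relaxed problem coincide with probability at least $1-2(NT)^{-7}$.

**Proof of Proposition 2.** Take any optimal $\hat s$. By the minimax theorem, there is a probability vector $\lambda$ on its active scenarios such that $\hat s$ minimizes $\sum_i\lambda_i\ell(s,\delta^i)$, with value $\hat r$. By (3), this sum equals $\max_{\mu\in[v,o]^n}G(s,\mu)$, where

$$G(s,\mu)=\sum_i\rho_i\Big[\Pi^*(\delta^i)-H(\mu_i,\delta^i)+\sum_tb_t\big(p_t(s,\delta^i)-y_t(\mu_i,\delta^i)\big)^2\Big].$$

The function $G$ is convex in $s$ and affine in $\mu$, so it has a saddle point $(\hat s,\mu)$. Minimization of $G(\cdot,\mu)$ separates over periods, which gives (i). Expanding this quadratic around its constrained minimizer gives (ii).

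Suppose $\lambda$ has a single positive entry. The hindsight prices of that scenario form a static policy in $S$, so $\hat r=0$. Then $\hat s_{1,1}=y_1(\mu^*(\delta^j),\delta^j)$ for every $j$. The right side is strictly increasing in $\delta_1^j$, so its distribution has no atoms. This event has probability zero.

Finally, for each $t\ge2$ the values $Z_t^i$ are almost surely distinct. With two positive weights, the quadratic term in (ii) vanishes only at $s=\hat s$. This proves uniqueness. ∎

## Appendix B: Proof of Theorem 3

Consider the relaxed problem with $n\ge3$ scenarios. Let $(s^{-i},r^{-i})$ be its solution after scenario $i$ is removed, and put

$$x_i=\big(\ell(s^{-i},\delta^i)-r^{-i}\big)_+.$$

**Lemma 1.** *Almost surely, if all $n$ scenarios lie in $U_0$, then $\sum_ix_i\lesssim T$.*

*Proof.* Take $\lambda$ from Proposition 2 for the full sample. For each $t$, consider the orthogonal projector in $\mathbb R^n$ onto the span of $(\sqrt{\lambda_j})_j$ and $(\sqrt{\lambda_j}Z_t^j)_j$. Let $h_{it}$ be its $i$th diagonal entry, and let $h_i=\sum_th_{it}$. Each projector has trace at most two, so $\sum_ih_i\le2T$.

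Fix $i$, and write

$$\Delta_t^j=p_t(s^{-i},\delta^j)-p_t(\hat s,\delta^j),\qquad E=\sum_{t,j}\lambda_j(\Delta_t^j)^2.$$

The vector $(\sqrt{\lambda_j}\Delta_t^j)_j$ lies in the range of the $t$th projector. Therefore $\lambda_i(\Delta_t^i)^2\le h_{it}\sum_j\lambda_j(\Delta_t^j)^2$, and Cauchy–Schwarz gives

$$\lambda_i\Big(\sum_t|\Delta_t^i|\Big)^2\le h_iE.\tag{5}$$

Proposition 2(ii), applied at $s^{-i}$, yields $r^{-i}+\lambda_ix_i\ge\hat r+cE$ for some $c=c(K)>0$. Since $\hat r\ge r^{-i}$,

$$E\lesssim\lambda_ix_i,\qquad \hat r-r^{-i}\le\lambda_ix_i.\tag{6}$$

If $\lambda_i=0$, then $\hat r=r^{-i}$. Uniqueness for the reduced problem gives $s^{-i}=\hat s$, so $x_i=0$.

If $0<\lambda_i\le1/2$, the Lipschitz bound on $U_0$ gives $x_i\le\hat r-r^{-i}+O(\sum_t|\Delta_t^i|)$. Combining this with (5) and (6),

$$x_i/2\le(1-\lambda_i)x_i\lesssim\sum_t|\Delta_t^i|\lesssim\sqrt{h_ix_i}.$$

Thus $x_i\lesssim h_i$, and these indices contribute $O(T)$ in total. At most one index has $\lambda_i>1/2$, and it contributes $O(T)$ because $\ell\lesssim T$ on $U_0$. ∎

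**Lemma 2.** *Let $g:U\to\mathbb R$ be Lipschitz and let $\kappa>0$. Suppose that, for each $t$, the function $g(\delta)-\kappa\delta_t^2/2$ is convex in $\delta_t$ when the other coordinates are fixed. Then*

$$\mathcal P(g>0)\le e^{-T/(2K^2)}+\frac{48K}\kappa\left(\sqrt{\frac LT}\;\mathbb Eg_++e^{-8L}\sup g_+\right).$$

*Proof.* Let $\psi(u)=(1-u^2)^2$. Both $\psi$ and $\psi'$ vanish at $\pm1$, so $\int_{-1}^1\psi''=0$. Also $\int_{-1}^1\psi=16/15$.

As a function of $\delta_t$, $g_+$ is convex. Its second derivative is a measure that dominates $\kappa\mathbf 1_{\{g>0\}}\,d\delta_t$. Integrating by parts twice,

$$\kappa\int_{-1}^1\psi(\delta_t)\mathbf 1_{\{g>0\}}\,d\delta_t\le\int_{-1}^1\psi''(\delta_t)\,g_+\,d\delta_t.$$

Averaging over the other coordinates and summing over $t$ gives

$$\kappa\,\mathbb E\big[A\mathbf 1_{\{g>0\}}\big]\le\mathbb E[Bg_+],\qquad A=\sum_t\frac{\psi(\delta_t)}{f_t(\delta_t)},\quad B=\sum_t\frac{\psi''(\delta_t)}{f_t(\delta_t)}.$$

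The summands of $A$ are independent, lie in $[0,K]$ and have mean $16/15$. Those of $B$ are independent, lie in $[-4K,8K]$ and have mean zero. By Hoeffding's inequality,

$$\mathcal P(A<T/2)\le e^{-T/(2K^2)},\qquad \mathcal P\big(B>24K\sqrt{TL}\big)\le e^{-8L}.$$

Consequently,

$$\frac{\kappa T}2\Big(\mathcal P(g>0)-e^{-T/(2K^2)}\Big)\le24K\sqrt{TL}\;\mathbb Eg_++8KTe^{-8L}\sup g_+.\qquad∎$$

**Proof of Theorem 3.** Let $(\hat s,\hat r)$ solve the relaxed problem with $n\in\{N-1,N\}$ scenarios. Define

$$g(\delta)=\Pi^*(\delta)-\hat r\,\omega(\delta)-\Pi(\hat s,\delta),$$

and let $V_n$ be the expectation of $\mathcal P(g>0)$ over the sample.

*Step 1: convexity in each shock.* We have $\partial\Pi^*/\partial\delta_t=(a_t+\delta_t-b_t\mu^*)/(2b_t)$. For $T\ge2K^2$, this derivative increases in $\delta_t$ at rate at least

$$\frac1{2b_t}-\frac1{2\sum_ub_u}\ge\frac1{4K}.$$

Next,

$$-\Pi(\hat s,\delta)=\max_{\mu\in[v,o]}\Big\{-\mu C-\sum_u(p_u-\mu)(a_u+\delta_u-b_up_u)\Big\}.$$

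Terms with $u\le t$ are affine in $\delta_t$, because $p_u$ does not depend on $\delta_t$. Terms with $u>t$ contribute convex quadratics, because $p_u$ is affine in $\delta_t$. Hence $-\Pi(\hat s,\cdot)$ is convex in $\delta_t$.

For MinMax Regret, $g=\Pi^*-\Pi-\hat r$. For MaxMin Ratio, $g=(1-\hat r/T)\Pi^*-\Pi$, and Assumption 1(iv) gives $1-\hat r/T\gtrsim1$. In both cases Lemma 2 applies with $\kappa\gtrsim1$. Moreover, $g$ has at most two zeros on each coordinate line, so $\mathcal P(g=0)=0$.

*Step 2: violation probability.* Apply Lemma 1 to $n+1$ scenarios. By exchangeability and (4), the mean of $g_+(\delta)$ over the sample and a new path is $O(T/N)$. Also $\sup g_+\lesssim T^2$. Applying Lemma 2 conditionally on the sample and averaging,

$$V_n\lesssim e^{-T/(2K^2)}+\frac{\sqrt{TL}}N.$$

If $L\le T/(2K^2)$, the first term is at most $1/N$.

Otherwise $T\lesssim\sqrt{TL}$, and we use a classical fact: a convex program in $d$ variables has at most $d$ constraints whose individual removal improves the optimal value (Calafiore and Campi 2005). By uniqueness, every index with $x_i>0$ is such a constraint. Exchangeability then gives $V_n\le(2T+1)/(n+1)$.

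In both cases, $V_n\lesssim\sqrt{TL}/N$.

*Step 3: active scenarios.* If $\ell(s^{-i},\delta^i)<r^{-i}$, then $s^{-i}$ is the unique solution of the full problem and scenario $i$ is inactive. Equality has probability zero by Step 1. Therefore

$$\mathbb E[\text{number of active scenarios among }n+1]\le(n+1)V_n.\tag{7}$$

Taking $n=N-1$ bounds $\mathbb EM$ for the relaxed problem. By (4), restoring the price constraints adds at most $2N(NT)^{-7}$ to this bound and at most $4(NT)^{-7}$ to the expected violation probability. ∎

## Appendix C: Proofs of Theorem 1 and Proposition 1

We use the following result (Rudelson and Vershynin 2015, Theorem 1.2). If $X_1,\dots,X_m$ are independent with densities at most $K$, and $w\ne0$, then $\sum_jw_jX_j$ has density at most $\sqrt2K/\|w\|_2$.

**Lemma 3.** *There is $c=c(K)>0$ such that the following holds. Fix numbers $\tau_t\in[\underline p_t+\frac1{2K},\,\overline p_t-\frac1{2K}]$ and an integer $2\le m\le N$ with $mL\le cT$. Outside an event of probability $1/(2T)$, if the relaxed problem with $N$ scenarios has at most $m$ active scenarios, then*

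$$\sum_t(\hat s_{1,t}-\tau_t)^2\gtrsim T/m.$$

*Proof.*

*Step 1: describing the solution.* A *description* consists of:

- an ordered list of $m$ distinct scenarios, relabeled $1,\dots,m$;
- a number $\theta\in[0,1-1/m]$;
- a probability vector $(\nu_2,\dots,\nu_m)$;
- a vector $\mu\in[v,o]^m$.

Set $\rho_1=1-\theta$ and $\rho_j=\theta\nu_j$ for $j\ge2$. Set $\pi_{1j}=(1-\theta)\nu_j$, and $\pi_{ij}=\theta\nu_i\nu_j$ for $2\le i<j$. For $t\ge2$, write $y_t^j=y_t(\mu_j,\delta^j)$ and

$$\hat\gamma_t=\frac{\sum_{i<j}\pi_{ij}(Z_t^i-Z_t^j)(y_t^i-y_t^j)}{\sum_{i<j}\pi_{ij}(Z_t^i-Z_t^j)^2}.\tag{8}$$

When $\theta>0$, we have $\pi_{ij}=\rho_i\rho_j/\theta$, so $\hat\gamma_t$ is the $\rho$-weighted least squares slope. The three *candidates* in period $t$ are

$$\sum_j\rho_jy_t^j-\gamma\sum_j\rho_jZ_t^j,\qquad \gamma\in\{\hat\gamma_t,\ \gamma_t,\ -\gamma_t\}.$$

Suppose at most $m$ scenarios are active. Normalize the weights $\rho$ of Proposition 2, list the largest first, and pad the list with zero weights. This gives a description with $\theta>0$.

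By the first-order conditions in Proposition 2(i), each $\hat s_{1,t}$ with $t\ge2$ is either an endpoint of its interval or a candidate of this description.

*Step 2: one fixed description.* Fix a description in advance, and condition on all shocks before period $t$. Each candidate has the form

$$\text{constant}+\frac1{2b_t}\sum_jw_j\delta_t^j,$$

where the constant and $w$ are determined by the past. We have $\sum_jw_j=1$, because (8) involves only differences of the $y_t^j$. Hence $\|w\|_2\ge m^{-1/2}$, and the candidate has conditional density at most $3K^2\sqrt m$.

Put $\zeta=1/(576K^2\sqrt m)$. Call period $t\ge2$ *accurate* if some candidate lies within $2\zeta$ of $\tau_t$. The conditional probability of this is at most

$$3\cdot4\zeta\cdot3K^2\sqrt m=1/16.$$

Accuracy of period $t$ is determined by the shocks up to period $t$. Successive conditioning and a union bound over sets of periods show that the probability of at least $T/2$ accurate periods is at most $2^T16^{-T/2}=2^{-T}$.

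*Step 3: all descriptions.* Let $\eta=(NT)^{-3}$. For $i\ne j$ and $t\ge2$, the difference $Z_t^i-Z_t^j$ has density at most $K$. Outside an event of probability $K/(NT^2)$, all these differences therefore have absolute value at least $\eta$.

In that case, the denominator of (8) is at least $(1-\theta)\eta^2\ge\eta^2/m$ for every description. The numerator and its partial derivatives in $(\theta,\nu,\mu)$ are $O(T)$. The partial derivatives of the denominator are $O(T^2)$. Every candidate is thus Lipschitz in $(\theta,\nu,\mu)$ for the $1$-norm, with constant

$$O(T^4m^2\eta^{-4})=O\big((NT)^{16}\big).$$

There are at most $N^m$ lists and $2m$ bounded real parameters. Hence there is a deterministic set of $e^{O(mL)}$ descriptions with the following property: whenever the differences are at least $\eta$, every description has all its candidates within $\zeta$ of those of one member of the set. If $c$ is small enough, this set has at most $2^{T/2}$ members.

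Apply Step 2 to each member. The total failure probability is at most $2^{-T/2}+K/(NT^2)\le1/(2T)$. Outside the failure event, every description has fewer than $T/2$ periods with a candidate within $\zeta$ of $\tau_t$. The endpoints are also farther than $\zeta$ from $\tau_t$. By Step 1,

$$\sum_t(\hat s_{1,t}-\tau_t)^2\ge(T/2-1)\zeta^2\gtrsim T/m.\qquad∎$$

**Proof of Theorem 1.** Let $s^\circ$ maximize $J$ over $S$. Since the shocks have mean zero, the one-sided derivatives of $J$ in $s_{1,t}$ lie between $a_t-2b_ts_{1,t}+b_tv$ and $a_t-2b_ts_{1,t}+b_to$. Thus

$$\frac{a_t+b_tv}{2b_t}\le s^\circ_{1,t}\le\frac{a_t+b_to}{2b_t},$$

and $\tau_t=s^\circ_{1,t}$ is admissible in Lemma 3.

By (1), the function $J(s)+\sum_tb_t\big(s_{1,t}^2+s_{2,t}^2\,\mathbb EZ_t^2\big)$ is concave. Optimality of $s^\circ$ therefore gives

$$\mathrm{Loss}(s)\ge\sum_tb_t(s_{1,t}-s^\circ_{1,t})^2.\tag{9}$$

Let $m=\min\{N,\lceil c_2\sqrt{TL}/\beta\rceil\}$. By Theorem 3 and Markov's inequality, $M\le m$ with probability at least $1-\beta$. The hypothesis on $L$ gives $mL\le2c_2c_1^{3/2}T$, so Lemma 3 applies when $c_1$ is small.

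Problem (2) differs from the relaxed problem with probability at most $1/(2T)$. With probability at least $1-\beta-1/T$, Lemma 3 and (9) therefore give

$$\mathrm{Loss}(s^N)\gtrsim T/m\gtrsim\max\big\{T/N,\ \beta\sqrt{T/L}\big\}.\qquad∎$$

**Proof of Proposition 1.** Draw $n=N+1$ scenarios. Let $\hat s$ and $s^{-i}$ now denote the full and leave-one-out SAA solutions, which are almost surely unique by strict concavity. Put $x_i=\Pi(\hat s,\delta^i)-\Pi(s^{-i},\delta^i)$, and define $\Delta_t^j$ as in Lemma 1. Optimality of the two solutions gives

$$x_i\ge\sum_j\big(\Pi(\hat s,\delta^j)-\Pi(s^{-i},\delta^j)\big)\ge\frac1K\sum_{t,j}(\Delta_t^j)^2.$$

If all scenarios lie in $U_0$, inequality (5) with equal weights gives $x_i\lesssim\sum_t|\Delta_t^i|\lesssim\sqrt{h_ix_i}$. Hence $\sum_ix_i\lesssim T$. Using (4) on the complementary event,

$$\mathbb EJ(s^{\mathrm{SAA}})=\frac1n\,\mathbb E\sum_i\big(\Pi(\hat s,\delta^i)-x_i\big)\ge J(s^\circ)-O(T/N).\qquad∎$$

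## Appendix D: Proof of Theorem 2

Example 1 satisfies Assumption 1 with $K=8$. Put $q_i=\|\delta^i\|^2$. The dual vector $\lambda$ of Proposition 2 maximizes

$$D(\lambda)=\sum_i\lambda_iq_i-\Big\|\sum_i\lambda_i\delta^i\Big\|^2$$

over probability vectors, and the sampled solution is $\xi=\sum_i\lambda_i\delta^i$. Below, $\sim$ means that the ratio tends to one, in probability when the quantities are random.

*Step 1: the largest norms.* The variable $q=\|\delta\|^2$ has mean $T/3$ and variance $\sigma^2=4T/45$. Let $\bar\Phi$ be the standard normal tail. Cramér's theorem for sums of i.i.d. bounded variables (Feller 1971, Section XVI.7) states that

$$\mathcal P(q>T/3+u\sigma)\sim\bar\Phi(u)$$

uniformly for $0\le u\le u_T$, whenever $u_T=o(T^{1/6})$.

Take $u_T=10\sqrt L$. By Hoeffding's inequality, the probability beyond $u_T$ is at most $e^{-17L}$. Since $q\le T$, that range contributes at most $e^{-13L}$ to moments of order up to four.

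Suppose $\tau=T/3+u\sigma$, with $u\to\infty$ and $u\le2\sqrt L$. Then $\bar\Phi(u)\ge e^{-3L}$ and $\sigma/u\ge1$ for large $T$, so this contribution is negligible. Integrating the tail gives

$$\mathcal P(q>\tau)\sim\bar\Phi(u),\qquad \mathbb E(q-\tau)_+^j\sim j!\,(\sigma/u)^j\,\bar\Phi(u),\quad j=1,2,4.\tag{10}$$

Choose $\tau$ so that $N\,\mathbb E(q-\tau)_+=2T/3$. Let $\Lambda=\ln(N/\sqrt T)$, which lies in $[L/4,L]$. Evaluating (10) at $u=(1\pm\varepsilon)\sqrt{2\Lambda}$ for small fixed $\varepsilon$, and using monotonicity in $\tau$, shows that the chosen threshold has $u\sim\sqrt{2\Lambda}$. Therefore

$$\frac\sigma u\sim\sqrt{\frac{2T}{45\Lambda}}=\frac T{3m_*},\qquad N\bar\Phi(u)\sim2m_*\to\infty.$$

Define $w_i=\frac3{2T}(q_i-\tau)_+$. By (10) and Chebyshev's inequality,

$$\sum_iw_i\sim1,\qquad |\operatorname{supp}w|\sim2m_*,\qquad \|w\|^2\sim1/m_*.\tag{11}$$

Each of these three sums has variance $O(1/m_*)$ times its squared mean. Put $\lambda^0=w/\sum_iw_i$.

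*Step 2: near orthogonality.* Since $L=o(T^{1/3})$, we can choose an integer $m$ with $\sqrt{TL}=o(m)$ and $m=o(T/L)$. By Theorem 3 and (11), both $\lambda$ and $\lambda^0$ have at most $m$ nonzero entries with probability tending to one.

We use the restricted isometry theorem for subgaussian matrices (Foucart and Rauhut 2013, Theorem 9.2). In our setting, it gives an absolute constant $c_3$ such that, if $\eta,\varepsilon\in(0,1)$ and $T\ge c_3\eta^{-2}\big(m\ln(eN/m)+\ln(2/\varepsilon)\big)$, then with probability at least $1-\varepsilon$,

$$(1-\eta)\frac T3\|z\|^2\le\Big\|\sum_iz_i\delta^i\Big\|^2\le(1+\eta)\frac T3\|z\|^2\tag{12}$$

for all $z$ with at most $m$ nonzero entries. Since $mL=o(T)$, we may take $\varepsilon=1/T$ and $\eta\to0$.

*Step 3: the dual weights.* Every probability vector $z$ satisfies $\sum_iz_iq_i\le\tau+\frac{2T}3\langle z,w\rangle$, with equality for $z=\lambda^0$. By (12),

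$$D(\lambda)\le\tau+\frac T3\big(\|w\|^2-\|\lambda-w\|^2+\eta\|\lambda\|^2\big),$$

$$D(\lambda^0)\ge\tau+\frac T3\big(\|w\|^2-\|\lambda^0-w\|^2-\eta\|\lambda^0\|^2\big).$$

Since $D(\lambda)\ge D(\lambda^0)$,

$$\|\lambda-w\|^2\le\|\lambda^0-w\|^2+\eta\big(\|\lambda\|^2+\|\lambda^0\|^2\big).$$

Now use $\|\lambda\|^2\le2\|\lambda-w\|^2+2\|w\|^2$ and (11). We obtain $\|\lambda-w\|/\|w\|\to0$ in probability, so $\|\lambda\|^2\sim1/m_*$.

*Step 4: conclusions.* By (12), $\mathrm{Loss}(s^N)=\|\xi\|^2\sim T/(3m_*)$. SAA chooses the sample mean $\bar\delta$, and $\mathbb E\|\bar\delta\|^2=T/(3N)$. This proves (i).

By Cauchy–Schwarz, $M\ge1/\|\lambda\|^2\sim m_*$. Applying this with $N+1$ scenarios and using (7) proves (ii).

On a new path $\delta$, the revenue difference in (iii) equals

$$\|\xi\|^2-\|\bar\delta\|^2-2\langle\delta,\xi-\bar\delta\rangle.$$

Here $\|\bar\delta\|$ is bounded in probability and $T/m_*\to\infty$. Conditionally on the sample, the mean of the difference is therefore asymptotic to $T/(3m_*)$. Its standard deviation is $2\|\xi-\bar\delta\|/\sqrt3$, which has order $\sqrt{T/m_*}$. Conditioning on an event of probability $\alpha'$ changes a mean by at most the standard deviation divided by $\sqrt{\alpha'}$. Taking $\alpha'=\min\{\alpha,1-\alpha\}$ proves (iii). ∎
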